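# An Optimal CUR Decomposition for Tree Tensor Networks: Relative Error and Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor CUR decompositions, such as tensor-train cross and fiber CUR, assemble an approximation from actual fibers of the data. We determine how many indices they need to achieve relative error. For every tree format, and every choice of ranks and index set sizes, we give a randomized algorithm and a lower bound. The two error ratios obey the same formula, up to $3k$ additional indices in each set, where $k$ is the target rank. For a tensor train of order $d$, squared error within $1+\epsilon$ of the best rank-$k$ train requires
$$\frac{k}{\epsilon}\Big(1+\sqrt{1+(d-2)\epsilon}\Big)$$
columns and rows of each unfolding, and $3k$ more always suffice. The algorithm converts any given low-rank network into CUR form in polynomial time. It preserves the ranks and makes no assumption on the tensor.

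## 1 Introduction

Multivariate functions, quantum states and multiway data are naturally stored as tensors, whose size grows exponentially with their order. The standard remedy is a low-rank network on a tree. The tensor-train (TT), Tucker and hierarchical Tucker formats are all of this kind (Oseledets, 2011; Grasedyck, 2010).

The cores of such a network are abstract arrays, which retain neither the meaning nor the sparsity of the data. A *CUR decomposition* uses actual subtensors as cores and joins them by small linking matrices. For a matrix this is the familiar product $CUR$ of selected columns, a link and selected rows. On a path it is the form underlying TT-cross approximation (Oseledets and Tyrtyshnikov, 2010).

Wang, Zhang and Li (2012) gave a relative-error algorithm for matrices. They closed by asking for the lower bound of the CUR problem and for an algorithm attaining it. Boutsidis and Woodruff (2017) answered both questions for matrices, up to constant factors.

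Much less is known for tensors of high order. The published TT bounds depend on condition numbers, on the mode sizes, or on factors such as $k^{O(\log d)}$. To our knowledge, none gives a ratio close to one, and the necessary dependence on the order has not been determined.

In this paper we answer both questions for all trees. Theorems 6 and 7 show that the worst-case excess error is governed by an explicit maximum over subtrees. For a tensor train with $c$ columns and $r$ rows in each unfolding, the worst-case squared error ratio lies between
$$1+\frac kc+\frac kr+(d-2)\frac{k^2}{cr}$$
and the same expression with $c-3k$ and $r-3k$ in place of $c$ and $r$. Thus the order is essentially free until it reaches $1/\epsilon$, and beyond that point the index sets must grow like $\sqrt d$. In the Tucker and hierarchical Tucker formats the growth is linear.

Section 2 fixes the notation, and Section 3 reviews earlier bounds. Section 4 explains the approach and presents the sampling tool. Section 5 states the main results, which Section 6 specializes to the standard formats. Proofs are in Appendix B.

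## 2 Notations

Throughout, $\|\cdot\|$ is the Frobenius norm. For a matrix $M$, we write $M_t$ for a best approximation of rank at most $t$, $M^\dagger$ for the Moore–Penrose inverse, and $M_J$ for the rows indexed by a set $J$. All projectors are orthogonal, and $P^\perp=I-P$. The product $\mathcal X\times_i M$ applies $M$ to mode $i$ of $\mathcal X$. When $i$ runs over a set, all these products are taken.

**Trees.** Let $T$ be a tree on $d\ge2$ vertices, and let $\partial v$ be the set of neighbors of $v$. A tensor $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ has one mode for each vertex. We allow $n_v=1$, which covers the inner vertices of the Tucker formats.

For adjacent $u$ and $v$, let $\Omega_{u\to v}$ be the set of multi-indices of the modes on the $u$-side of the edge $uv$. Seen from $v$, the tensor has its own mode $[n_v]$ and one merged mode $\Omega_{u\to v}$ for each $u\in\partial v$. We denote multiplication in this merged mode by $\times_u$.

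**Networks.** Fix a rank $k_{uv}\ge1$ for each edge. A *rank-$\mathbf k$ network* $\mathcal B$ is the contraction, along the edges, of cores $\mathcal G_v\in\mathbb R^{n_v}\otimes\bigotimes_{u\in\partial v}\mathbb R^{k_{uv}}$. Contracting only the cores on the $u$-side of $uv$ gives a matrix $Z_{u\to v}\in\mathbb R^{\Omega_{u\to v}\times k_{uv}}$. By construction,
$$\mathcal B=\mathcal G_v\times_{u\in\partial v}Z_{u\to v},\qquad
\operatorname{range}Z_{v\to w}\subseteq\mathbb R^{n_v}\otimes\bigotimes_{u\in\partial v\setminus w}\operatorname{range}Z_{u\to v}.\tag{1}$$
We write $\mathcal A_{\mathbf k}$ for a rank-$\mathbf k$ network closest to $\mathcal A$.

**CUR decompositions.** Fix a size $c_{u\to v}\ge1$ for each directed edge. A *CUR decomposition* consists of index sets $J_{u\to v}\subseteq\Omega_{u\to v}$ with $|J_{u\to v}|\le c_{u\to v}$, and one link $U_{uv}\in\mathbb R^{J_{u\to v}\times J_{v\to u}}$ for each edge. It represents
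$$\tilde{\mathcal A}(i_1,\dots,i_d)=\sum_{(j_{u\to v}\in J_{u\to v})}\ \prod_v\mathcal A\big(i_v,(j_{u\to v})_{u\in\partial v}\big)\prod_{uv}U_{uv}(j_{u\to v},j_{v\to u}).\tag{2}$$
For $d=2$ this is $CUR$.

**The subtree function.** Given numbers $\theta_{u\to v}\ge0$, put $\theta_{v,F}=\prod_{u\in F}\theta_{u\to v}$ for $F\subseteq\partial v$, and define
$$\Gamma(\theta)=\max_S\ \sum_{v\in S}\theta_{v,\,S\cap\partial v}.\tag{3}$$
The maximum is over connected sets $S$ of at least two vertices.

## 3 Previous Work in CUR Decomposition

The results in this section serve for comparison and are not used in our proofs.

### 3.1 Matrices

**Proposition 1 (Wang, Zhang and Li, 2012).** *For a matrix $A$, a randomized algorithm selects $c=\frac{2k}{\epsilon}(1+o(1))$ columns and $r=\frac{2c}{\epsilon}(1+o(1))$ rows such that $U=C^\dagger AR^\dagger$ satisfies $\mathbb E\|A-CUR\|\le(1+\epsilon)\|A-A_k\|$.*

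Boutsidis and Woodruff (2017) obtained $c,r=O(k/\epsilon)$ with $\operatorname{rank}U\le k$, and proved that this order is necessary. For the squared ratio, Boutsidis et al. (2011) proved the lower bound $1+k/c$ for column selection. Wang, Luo and Zhang (2016) proved the lower bound $1+2k/c$ for the symmetric form $CUC^T$.

### 3.2 Tensor Trains

Savostyanov (2014) and Osinsky (2019) proved entrywise bounds for TT-cross. In the Frobenius norm the following is known.

**Proposition 2 (Qin et al., 2022).** *Let $\eta$ be the largest rank-$k$ approximation error among the TT unfoldings of $\mathcal A$. If $\eta$ is sufficiently small, some TT-cross approximation satisfies*
$$\|\mathcal A-\tilde{\mathcal A}\|\le\frac{(3\kappa)^{\lceil\log_2d\rceil}-1}{3\kappa-1}(k+1)\eta,$$
*where $\kappa$ is the largest spectral norm of the interpolation matrices of the selected crosses.*

These results compute each link from the intersection of the selected rows and columns. Hayes, Qiu and Shi (2026) also study links that depend on the whole tensor, as ours do. Their bounds depend on the mode sizes and on conditioning.

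### 3.3 Tucker-Type Decompositions

Cai et al. (2021) give perturbation bounds for fiber CUR, which has the form (2) on a star. Zhang, Fornace and Lindsey (2025) give bounds independent of the mode sizes. When the Tucker core is an actual subtensor, their factor is exponential in the order.

Song, Woodruff and Zhong (2019) obtain $(1+\epsilon)$ error relative to a given approximation of CP rank $k$, using $O(k/\epsilon)$ fibers per mode. In their result the order is constant and the core need not be a subtensor.

## 4 Theoretical Backgrounds

### 4.1 Connections between the Second Stage and Tensor CUR

Wang, Zhang and Li (2012) treat the second stage of CUR as a problem in its own right: choose rows that fit a prescribed column space. On a tree we solve one such problem at every vertex. All other cores are held fixed, and the core at that vertex is replaced by a transformed subtensor. This is an inexact sweep of alternating least squares (Holtz et al., 2012). Replacing one factor at a time is also the strategy of Song et al. (2019).

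Two difficulties arise. First, a subtensor must be selected in several modes at once, and the errors of these modes interact. Second, a single stage can lose a fraction of about $k/c$ of the optimal error, so separate estimates for the stages lead to $c\approx dk/\epsilon$. The sharp bound requires showing that the stages cannot all suffer this loss together.

### 4.2 The Volume Sampling Algorithm

Volume sampling draws a set $J$ of $r$ rows of $M$ with probability proportional to $\det(M_JM_J^T)$ (Deshpande et al., 2006). It takes polynomial time given $MM^T$ (Deshpande and Rademacher, 2010). If $\operatorname{rank}M\le r$, we instead take a basis of the row space.

**Lemma 3 (Row Selection as a Ridge Penalty).** *Let $M\in\mathbb R^{m\times n}$, $H\in\mathbb R^{k\times n}$ and $0\le t<r$. Draw $J$ as above. Let $Y\in\mathbb R^{m\times k}$ vanish outside the rows $J$, with $Y_J^T=HM_J^\dagger$. Then every $L\in\mathbb R^{m\times k}$ satisfies*
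$$\mathbb E\|H-Y^TM\|^2\le\|H-L^TM\|^2+\frac{\|M-M_t\|^2}{r-t}\,\|L\|^2 .$$

The lemma combines known ideas. One is the symmetric polynomial estimate of Guruswami and Sinop (2012). The other is the expectation formula for determinantal sampling (Rodomanov and Kropotov, 2020; Dereziński et al., 2020). We include a proof because we need an arbitrary target $H$.

## 5 Main Results

Algorithm 1 describes the *tree CUR algorithm*. Theorem 4 analyzes one stage, and Theorem 5 adds up the losses of all stages. Together they give the upper bound, Theorem 6. Theorem 7 is the matching lower bound.

---

**Algorithm 1: The Tree CUR Algorithm.**

**Input:** a tensor $\mathcal A$, a rank-$\mathbf k$ network $\mathcal B$, and sizes $c_{u\to v}>3k_{uv}$.

Root $T$ at any vertex and start from the cores of $\mathcal B$. Let $Z^0_{u\to v}$ refer to $\mathcal B$, and $Z_{u\to v}$ to the current network. Visit the vertices in depth-first post-order. *Stage $v$* consists of the following steps, in which $u$ ranges over $\partial v$.

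1. Set $W_u=\big((Z_{u\to v}^TZ_{u\to v})^\dagger\big)^{1/2}$ and $L_u=Z_{u\to v}W_u$.
2. If $u$ is a child, let $P_{u\to v}$ project onto $\operatorname{range}[Z^0_{u\to v},Z_{u\to v}]$ and set $s_u=k_{uv}$. If $u$ is the parent, let $P_{u\to v}$ project onto $\operatorname{range}Z_{u\to v}$ and set $s_u=2k_{uv}$.
3. Let $D_u$ be the mode-$u$ unfolding of $\mathcal A\times_uP_{u\to v}^\perp\times_{w\in\partial v\setminus u}P_{w\to v}$. Let $Q_u$ be the sum of $P_{u\to v}$ and the projector onto the column space of $(D_u)_{s_u}$.
4. Compute $Y_u$ by the subtensor selection algorithm of Theorem 4, with inputs $\mathcal A$, $L_u$, $Q_u$, $k_u=k_{uv}$, $t_u=3k_{uv}$ and $c_u=c_{u\to v}$.
5. Set $X_{u\to v}=Y_uW_u$, and replace $\mathcal G_v$ by $\mathcal A\times_{u\in\partial v}X_{u\to v}^T$.

**Return** the sets $J_{u\to v}$ of nonzero rows of $X_{u\to v}$, and as links the corresponding submatrices of $X_{u\to v}X_{v\to u}^T$.

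---

### 5.1 Subtensor Selection

**Theorem 4 (The Subtensor Selection Algorithm).** *Let $\mathcal X\in\mathbb R^{m_0\times m_1\times\cdots\times m_q}$. For $i\in[q]$, let $L_i\in\mathbb R^{m_i\times k_i}$ satisfy $\|L_i\|^2\le k_i$, and let $Q_i$ be a projector on $\mathbb R^{m_i}$ of rank at most $t_i<c_i$. Put $\theta_i=k_i/(c_i-t_i)$ and $\theta_F=\prod_{i\in F}\theta_i$. Algorithm 2 in Appendix A returns $Y_i\in\mathbb R^{m_i\times k_i}$, each with at most $c_i$ nonzero rows, such that*
$$\mathbb E\big\|\mathcal X\times_{i\in[q]}L_i^T-\mathcal X\times_{i\in[q]}Y_i^T\big\|^2\le\sum_{\emptyset\ne F\subseteq[q]}\theta_F\,\big\|\mathcal X\times_{i\in F}Q_i^\perp\times_{i\in[q]\setminus F}L_i^T\big\|^2 .$$

A part of $\mathcal X$ that is residual in several modes is thus charged the product of their $\theta_i$.

This already removes the exponential factor mentioned in Section 3.3. Let the $L_i$ be the orthonormal factors of a best rank-$k$ Tucker approximation, let $Q_i=L_iL_i^T$, and let $c_i=c\ge2k$. The squared norms on the right then sum to the optimal squared error. Hence a subtensor of side $c$ serves as a Tucker core with squared ratio at most $1+k/(c-k)$, whatever the order.

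### 5.2 The Tree CUR Algorithm

Regard each projector $P_{u\to v}$ as an operator on the whole tensor space. Call the family *nested* if
$$P_{v\to w}\preceq P_{u\to v}\quad\text{for all distinct }u,w\in\partial v.\tag{4}$$
For a nested family and nonempty $F\subseteq\partial v$, define
$$\Delta_{v,F}=\begin{cases}\displaystyle\prod_{u\in F}P_{u\to v}^\perp\prod_{u\in\partial v\setminus F}P_{u\to v},&|F|\ge2,\\[3mm]\displaystyle P_{w\to v}^\perp\Big(\prod_{u\in\partial v\setminus w}P_{u\to v}-P_{v\to w}\Big),&F=\{w\}.\end{cases}$$

**Theorem 5 (The Subtree Inequality).** *Let $T$ be rooted and let the family be nested. Suppose that $P_{u\to v}\mathcal B=\mathcal B$ whenever $u$ is a child of $v$. Then for every $\mathcal A$ and all $\theta_{u\to v}\ge0$,*
$$\sum_v\ \sum_{\emptyset\ne F\subseteq\partial v}\theta_{v,F}\,\|\Delta_{v,F}\mathcal A\|^2\le\Gamma(\theta)\,\|\mathcal A-\mathcal B\|^2 .$$

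The inequality resembles the ANOVA decomposition (Efron and Stein, 1981), with subtrees in place of sets of variables. However, our projectors need not commute across vertices, so they need not have a common orthogonal decomposition. The proof uses a conservation law on each edge instead.

**Theorem 6 (The Tree CUR Algorithm).** *Let $\mathcal A$ be any tensor, let $\mathcal B$ be any rank-$\mathbf k$ network, and let $c_{u\to v}>3k_{uv}$. Algorithm 1 returns a CUR decomposition with $\operatorname{rank}U_{uv}\le k_{uv}$ and*
$$\mathbb E\|\mathcal A-\tilde{\mathcal A}\|^2\le\big(1+\Gamma(\theta)\big)\|\mathcal A-\mathcal B\|^2,\qquad\theta_{u\to v}=\frac{k_{uv}}{c_{u\to v}-3k_{uv}} .$$
*In exact arithmetic, its running time is polynomial in the number of nonzero entries of $\mathcal A$ and the total size of the cores of $\mathcal B$.*

Taking $\mathcal B=\mathcal A_{\mathbf k}$ shows that every tensor has a CUR decomposition with squared error ratio at most $1+\Gamma(\theta)$.

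### 5.3 The Lower Bound

**Theorem 7 (The Lower Bound).** *Fix any tree, ranks $k_{uv}$, sizes $c_{u\to v}$ and $\delta>0$. For suitable mode sizes, there are a tensor $\mathcal A$ and a rank-$\mathbf k$ network $\mathcal B\ne\mathcal A$ such that every CUR decomposition, with links of any rank, satisfies*
$$\|\mathcal A-\tilde{\mathcal A}\|^2\ge\big(1+\Gamma(\theta)-\delta\big)\|\mathcal A-\mathcal B\|^2,\qquad\theta_{u\to v}=\frac{k_{uv}}{c_{u\to v}} .$$

The two bounds differ only by the shift $3k_{uv}$. Neither requires the excess error to be small.

## 6 Analysis of the Standard Formats

Let all ranks equal $k$ and all sizes equal $c$. Call $c$ *sufficient* if every tensor has a CUR decomposition with $\|\mathcal A-\tilde{\mathcal A}\|^2\le(1+\epsilon)\|\mathcal A-\mathcal A_{\mathbf k}\|^2$. In the Tucker and hierarchical Tucker formats, the modes are the $\ell\ge3$ leaves, and every other vertex has $n_v=1$ and degree at least three.

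**Corollary 8.** *For every $\epsilon>0$, the following bounds hold.*

| Format | $c$ is not sufficient below | $c$ is sufficient from |
|---|---|---|
| Matrix | $2k/\epsilon$ | $2k/\epsilon+3k$ |
| Tensor train of order $d$ | $\frac k\epsilon\big(1+\sqrt{1+(d-2)\epsilon}\big)$ | $\frac k\epsilon\big(1+\sqrt{1+(d-2)\epsilon}\big)+3k$ |
| Tucker or hierarchical Tucker of order $\ell$ | $\ell k/\epsilon$ | $\ell k/\epsilon+4k$ |

For example, let $k=10$ and $\epsilon=0.1$. The least sufficient $c$ lies between 200 and 230 for matrices, and between 500 and 530 for tensor trains of order 152. In the hierarchical Tucker format of the same order it is at least 15,200.

The algorithm takes a network $\mathcal B$ as input. Any CUR decomposition with links of rank $k$ is itself a rank-$k$ network, so such a decomposition is at least as hard to find as a low-rank approximation of the same quality. Finding the best approximation is NP-hard even at rank one (Hillar and Lim, 2013). Theorem 6 shows that the CUR form adds only polynomial work.

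For tensor trains, $\mathcal B$ may come from TT-SVD (Oseledets, 2011), which costs a factor $d-1$ in the squared ratio. It may also come from the $(1+\epsilon)$ algorithms of Mahankali et al. (2022). These either run in fixed-parameter time at rank $k$, or in polynomial time at a larger rank.

## 7 Discussions

We have determined the worst-case error of CUR decomposition on every tree, up to $3k$ indices per set. With equal sizes, a vertex of degree $j$ contributes about $(k/c)^j$ to the excess error. Leaves therefore cost $k/c$, while the inner vertices of a train cost only $k^2/c^2$. This explains why a train needs much smaller index sets than a balanced tree.

Our links depend on the whole tensor, and the index sets of adjacent edges need not extend one another. The upper bound therefore does not cover the black-box TT-cross methods used in practice. The lower bound does apply to every method whose output has the form (2).

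Three questions remain open.

1. Can the shift $3k$ be reduced to $k-1$, as in column selection?
2. If the rank of the links is unrestricted, can the optimal sizes be attained in polynomial time without an initial network?
3. Our hard instances have large modes. What is the optimal size when the mode sizes are bounded?

## Appendix A. The Subtensor Selection Algorithm

---

**Algorithm 2: Subtensor Selection.**

Set $\mathcal H=\mathcal X\times_{i\in[q]}L_i^T$. For $j=1,\dots,q$, perform the following steps.

1. For each $F\subseteq\{j+1,\dots,q\}$, take the mode-$j$ unfolding of
$$\sqrt{\theta_F}\;\mathcal X\times_{1\le i<j}Y_i^T\times_{i\in F}Q_i^\perp\times_{i>j,\,i\notin F}L_i^T .$$
Place these blocks side by side to form $M$.
2. Form $H$ with the same column blocks. The block $F=\emptyset$ is the mode-$j$ unfolding of $\mathcal H$, and the other blocks are zero.
3. Obtain $Y_j$ from Lemma 3 with $r=c_j$.

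---

We now show that both algorithms can be implemented without forming large matrices. As usual, an SVD counts as a polynomial-time operation. Let $\mathcal A$ have $z$ nonzero entries, and consider Stage $v$.

At most $z$ coordinates of $\Omega_{u\to v}$ occur in the nonzero entries. The ranges of $L_u$, $P_{u\to v}$, $Q_u$ and $Y_u$ lie in the span of these coordinate vectors and the columns of $Z^0_{u\to v}$ and $Z_{u\to v}$. All inner products among these vectors are obtained by contracting the cores from the leaves inward. We can therefore work in an orthonormal basis of dimension at most $z+2k_{uv}$ that contains the coordinate vectors.

The matrices $D_u$, $M$ and $H$ are needed only through $D_uD_u^T$, $MM^T$ and $HM^T$. In $MM^T$ the sum over $F$ factorizes: mode $i<j$ is contracted with $Y_iY_i^T$, and mode $i>j$ with $L_iL_i^T+\theta_iQ_i^\perp$. In $HM^T$ only the block $F=\emptyset$ contributes. Each entry of the three matrices is thus a sum, over pairs of nonzero entries of $\mathcal A$, of a product with one known factor per mode. All of this takes polynomial time, as does the computation of the new core.

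## Appendix B. Proofs

### B.1 The Proof of Lemma 3

The rows of $Y^TM$ are the projections of the rows of $H$ onto the row space of $M_J$. If $\operatorname{rank}M\le r$, this is the row space of $M$, and the claim is immediate.

Assume that $\operatorname{rank}M>r$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M^TM$, and let $\lambda_{-i}$ be this list without $\lambda_i$. Write $e_r$ for the $r$-th elementary symmetric polynomial of a list, or of the eigenvalues of a matrix. Put $\mu=\frac1{r-t}\sum_{j>t}\lambda_j>0$.

Fix $g\in\mathbb R^n$, with coordinates $g_i$ in the eigenbasis, and let $\rho_J$ be its distance from the row space of $M_J$. The Gram determinant of $g$ and the rows of $M_J$ equals $\det(M_JM_J^T)\rho_J^2$. By the Cauchy–Binet formula,
$$\sum_{|J|=r}\det(M_JM_J^T)\,\rho_J^2=e_{r+1}(M^TM+gg^T)-e_{r+1}(M^TM)=\sum_ie_r(\lambda_{-i})\,g_i^2 .$$
The last equality follows by expanding the principal minors in the eigenbasis. The normalizing constant of volume sampling is $e_r(\lambda)$.

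Each monomial of $e_r(\lambda_{-i})$ has at least $r-t$ factors with index above $t$. It therefore occurs at least $r-t$ times in the expansion of $e_{r-1}(\lambda_{-i})\sum_{j>t}\lambda_j$. Hence $e_r(\lambda_{-i})\le\mu\, e_{r-1}(\lambda_{-i})$, and
$$e_r(\lambda)=e_r(\lambda_{-i})+\lambda_ie_{r-1}(\lambda_{-i})\ge(1+\lambda_i/\mu)\,e_r(\lambda_{-i}).$$
It follows that
$$\mathbb E\rho_J^2\le\sum_i\frac{\mu}{\lambda_i+\mu}\,g_i^2=\min_l\big(\|g-M^Tl\|^2+\mu\|l\|^2\big).$$
Apply this to each row of $H$, take $l$ to be the corresponding column of $L$, and add. ∎

### B.2 The Proof of Theorem 4

For $0\le j\le q$, define
$$\Phi_j=\sum_{F\subseteq\{j+1,\dots,q\}}\theta_F\,\Big\|\mathcal X\times_{1\le i\le j}Y_i^T\times_{i\in F}Q_i^\perp\times_{i>j,\,i\notin F}L_i^T-\mathbf 1_{F=\emptyset}\,\mathcal H\Big\|^2 .$$
Then $\Phi_q$ is the error to be bounded. The term $F=\emptyset$ of $\Phi_0$ vanishes, so $\Phi_0$ is the claimed bound.

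In iteration $j$ of Algorithm 2 we have $\Phi_j=\|H-Y_j^TM\|^2$. Since $Q_j$ has rank at most $t_j$, we also have $\|M-M_{t_j}\|\le\|Q_j^\perp M\|$. Lemma 3 gives
$$\mathbb E[\Phi_j\mid Y_1,\dots,Y_{j-1}]\le\|H-L_j^TM\|^2+\theta_j\|Q_j^\perp M\|^2=\Phi_{j-1}.$$
For the equality, the first term collects the summands of $\Phi_{j-1}$ with $j\notin F$, and the second collects those with $j\in F$. Thus $\mathbb E\Phi_q\le\Phi_0$. ∎

### B.3 The Proof of Theorem 5

For fixed $v$, the projectors $P_{u\to v}$ act on disjoint sets of modes and commute. By (4), the difference $\prod_{u\in\partial v\setminus w}P_{u\to v}-P_{v\to w}$ is a projector. It acts on the $v$-side of $vw$, so it commutes with $P_{w\to v}$. Consequently every $\Delta_{v,F}$ is a projector, and
$$\Delta_{v,F}\preceq P_{u\to v}^\perp\ \ (u\in F),\qquad\Delta_{v,F}\preceq P_{u\to v}\ \ (u\in\partial v\setminus F).\tag{5}$$
Moreover,
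$$P_{v\to w}\,\Delta_{v,F}=0\quad\text{for every }w\in\partial v.\tag{6}$$
If $F$ contains some $u\ne w$, this follows from (4) and (5). If $F=\{w\}$, it follows from the definition.

Write $x_{v,F}=\|\Delta_{v,F}\mathcal A\|^2$. Call $(v,F)$ a *top pair* if $F$ is a nonempty set of children of $v$.

*Step 1: conservation on each edge.* By (5), the projectors $\Delta_{v,F}$ at a fixed vertex are mutually orthogonal. Summing their definitions over the sets that contain $w$ gives
$$\sum_{F\ni w}\Delta_{v,F}=P_{w\to v}^\perp-P_{w\to v}^\perp P_{v\to w}=P_{w\to v}^\perp P_{v\to w}^\perp .$$
The last expression is symmetric in $v$ and $w$. For a vertex $w$ with parent $v$, we may therefore define
$$y_w=\sum_{F\ni w}x_{v,F}=\sum_{F\ni v}x_{w,F}.\tag{7}$$

*Step 2: the top pairs are orthogonal.* Take top pairs $(v,F)$ and $(v',F')$ with $v\ne v'$. After exchanging them if necessary, $v'$ is not a descendant of $v$. The path from $v'$ to $v$ then ends with $p\to v$, where $p$ is the parent of $v$. Let it begin with $v'\to w$.

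Since $p\notin F$, (5) and repeated use of (4) give
$$\Delta_{v,F}\preceq P_{p\to v}\preceq P_{v'\to w}.$$
By (6), $\Delta_{v,F}$ is orthogonal to $\Delta_{v',F'}$.

For a top pair, $F$ contains a child $u$, so $\Delta_{v,F}\preceq P_{u\to v}^\perp$ annihilates $\mathcal B$. Bessel's inequality now gives
$$\sum_{\text{top pairs}}x_{v,F}\le\|\mathcal A-\mathcal B\|^2.\tag{8}$$

*Step 3: summation over the tree.* Working upward from the leaves, define
$$h_{v,F}=\theta_{v,F}+\sum_{w\in F,\ w\text{ a child of }v}h_w,\qquad h_v=\max_{F\ni\,\operatorname{parent}(v)}h_{v,F},$$
where $h_v$ is defined only for nonroot vertices.

For a top pair, expand each $h_w$ recursively by a maximizing set. This writes $h_{v,F}$ as the sum in (3) for a connected set $S$ with highest vertex $v$ and $|S|\ge2$. Hence $h_{v,F}\le\Gamma(\theta)$. For every other pair, $h_{v,F}\le h_v$.

Using both expressions in (7), we obtain
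$$\begin{aligned}\sum_{v,F}\theta_{v,F}\,x_{v,F}&=\sum_{v,F}h_{v,F}\,x_{v,F}-\sum_{w\ne\text{root}}h_wy_w\\&\le\Gamma(\theta)\sum_{\text{top pairs}}x_{v,F}+\sum_{v\ne\text{root}}h_vy_v-\sum_{w\ne\text{root}}h_wy_w .\end{aligned}$$
The last two sums cancel, and (8) completes the proof. ∎

### B.4 The Proof of Theorem 6

*The output has the required form.* The column space of $D_u$ is orthogonal to the range of $P_{u\to v}$. Thus $Q_u$ is a projector, of rank at most $3k_{uv}$. Also, $L_uL_u^T$ is the projector onto $\operatorname{range}Z_{u\to v}$, so $\|L_u\|^2\le k_{uv}$. Theorem 4 therefore applies, and $X_{u\to v}$ has at most $c_{u\to v}$ nonzero rows.

Each core is replaced exactly once. Summing the final network over its edge indices gives (2), with the stated links of rank at most $k_{uv}$. The running time was established in Appendix A.

*The loss in one stage.* By (1), Stage $v$ produces the tensor $\mathcal A\times_{u\in\partial v}(L_uY_u^T)$. Both this tensor and the preceding one lie in the range of $\Pi=I_{n_v}\otimes\bigotimes_uL_uL_u^T$. Put
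$$\mathcal N_v=\mathcal A\times_{u\in\partial v}L_u^T-\mathcal A\times_{u\in\partial v}Y_u^T .$$
By Pythagoras, the new squared error is
$$\|\mathcal A-\Pi\mathcal A\|^2+\|\mathcal N_v\times_{u\in\partial v}L_u\|^2.$$
The first term is at most the preceding squared error, and the second is at most $\|\mathcal N_v\|^2$. Applying Theorem 4 conditionally on the earlier stages gives
$$\mathbb E\|\mathcal A-\tilde{\mathcal A}\|^2\le\|\mathcal A-\mathcal B\|^2+\mathbb E\sum_v\sum_{F\ne\emptyset}\theta_{v,F}\,b_{v,F},\tag{9}$$
where $b_{v,F}=\|\mathcal A\times_{u\in F}Q_u^\perp\times_{u\in\partial v\setminus F}L_u^T\|^2$ is evaluated at Stage $v$.

It remains to bound the double sum for every outcome of the sampling. Fix an outcome. Each $P_{u\to v}$ is defined exactly once, at Stage $v$.

*The projectors are nested.* Let $u,w\in\partial v$ be distinct. The range of $P_{v\to w}$ is spanned by the matrices $Z_{v\to w}$ of at most two networks. One is the network at the start of Stage $w$. The other is $\mathcal B$, and it occurs only if $w$ is the parent of $v$. By (1), it suffices to show that in these networks $\operatorname{range}Z_{u\to v}\subseteq\operatorname{range}P_{u\to v}$.

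- Suppose that $u$ is a child of $v$. At the start of Stage $w$, the subtree of $u$ is either untouched or finished, because the order is depth-first. So $Z_{u\to v}$ has either its initial or its final value. The range of $P_{u\to v}$ contains the ranges of both.
- Suppose that $u$ is the parent of $v$. Then $w$ is a child of $v$. From the start of Stage $w$ to the start of Stage $v$, only descendants of $v$ are modified. Thus $Z_{u\to v}$ is the same at both times.

This proves (4). If $u$ is a child of $v$, then the range of $P_{u\to v}$ contains that of $Z^0_{u\to v}$, so $P_{u\to v}\mathcal B=\mathcal B$. The hypotheses of Theorem 5 hold.

*Comparison with Theorem 5.* We claim that $b_{v,F}\le\|\Delta_{v,F}\mathcal A\|^2$. We have $L_uL_u^T\preceq P_{u\to v}$ and $Q_u^\perp\preceq P_{u\to v}^\perp$, and different neighbors act on different modes. This proves the claim for $|F|\ge2$.

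For $F=\{u\}$, the first of these relations and the choice of $Q_u$ give
$$b_{v,\{u\}}\le\|Q_u^\perp D_u\|^2=\|D_u-(D_u)_{s_u}\|^2\le\|D_u-D_uP_{v\to u}\|^2=\|\Delta_{v,\{u\}}\mathcal A\|^2 .$$
The second inequality is the Eckart–Young theorem, since $P_{v\to u}$ has rank at most $s_u$ on $\mathbb R^{\Omega_{v\to u}}$. The last equality follows from (4).

Theorem 5 now bounds the double sum in (9) by $\Gamma(\theta)\|\mathcal A-\mathcal B\|^2$. ∎

### B.5 The Proof of Theorem 7

We prove a stronger statement, which allows arbitrary fibers to be combined in an arbitrary multilinear way. The instance is a higher-order version of the block-diagonal matrices of Boutsidis et al. (2011) and Wang, Luo and Zhang (2016).

**Lemma 9.** *Let $s\ge2$, and let $\Lambda\subseteq[K_1]\times\dots\times[K_s]$ be nonempty. Suppose that each coordinate of a uniformly random element of $\Lambda$ is uniform, and that no two elements differ in exactly one coordinate. Given $N_1,\dots,N_s\ge1$ and $\delta>0$, there are a vector $f$, a number $\sigma$ and tensors*
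$$\mathcal B=\sigma\sum_{a\in\Lambda}\bigotimes_{v=1}^s(\mathbf e_{a_v}\otimes f),\qquad\mathcal A\ne\mathcal B,$$
*with the following property. If, for each $v$, the mode-$v$ fibers of $\tilde{\mathcal A}$ lie in the span of at most $N_v$ mode-$v$ fibers of $\mathcal A$, then*
$$\|\mathcal A-\tilde{\mathcal A}\|^2\ge\Big(1+\sum_v\frac{K_v}{N_v}-\delta\Big)\|\mathcal A-\mathcal B\|^2 .$$

*Proof.* Choose $n$ with $n-1\ge(s+N_1+1)/\delta$, and let $f=n^{-1/2}\mathbf 1\in\mathbb R^{\mathbb Z_n}$. Define
$$\mathcal E(i_1,\dots,i_s)=n^{1-s/2}\,\mathbf 1[i_1+\dots+i_s\equiv0\ (\mathrm{mod}\ n)]-n^{-s/2},\qquad\mathcal A_0=\sigma f^{\otimes s}+\mathcal E .$$
A direct count shows that every mode unfolding satisfies $\mathcal E_{(v)}\mathcal E_{(v)}^T=I-ff^T$. Hence $\|\mathcal E\|^2=n-1$, and contracting any mode of $\mathcal E$ with $f$ gives zero. Every fiber of $\mathcal A_0$ is a multiple of one of the vectors
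$$g_y=(\sigma-1)f+\sqrt n\,\mathbf e_y,\qquad y\in\mathbb Z_n .$$

*One block.* Take nonempty sets $R_v\subseteq\mathbb Z_n$ with $|R_v|\le N_v$. Let $\Pi_v$ project onto $\operatorname{span}\{g_y:y\in R_v\}$, and put $\Pi=\bigotimes_v\Pi_v$. The mean of these $g_y$ is $\sigma f+z_v$, where
$$z_v=\frac{\sqrt n}{|R_v|}\mathbf 1_{R_v}-f,\qquad z_v\perp f,\qquad\|z_v\|^2=\frac n{|R_v|}-1 .$$
Their differences are orthogonal to both the mean and $f$. Therefore
$$\Pi_vf=\frac{\sigma(\sigma f+z_v)}{\sigma^2+\|z_v\|^2}.$$
Expanding $\|\mathcal A_0\|^2-\|\Pi\mathcal A_0\|^2$ gives
$$\|\mathcal A_0-\Pi\mathcal A_0\|^2=n-1+\sigma^2\Big(1-\prod_v\frac{\sigma^2}{\sigma^2+\|z_v\|^2}\Big)-2\sigma\Big\langle\bigotimes_v\Pi_vf,\ \mathcal E\Big\rangle-\|\Pi\mathcal E\|^2 .$$

Let $\sigma\to\infty$. The term containing the product tends to $\sum_v\|z_v\|^2$. In the inner product only the $z_v$-components contribute, so that term is $O(\sigma^{1-s})$ and tends to zero. Finally,
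$$\|\Pi\mathcal E\|^2\le\|\Pi_1\mathcal E_{(1)}\|^2\le\operatorname{rank}\Pi_1\le N_1.$$
There are finitely many choices of the $R_v$. So for all large $\sigma$, every choice satisfies
$$\|\mathcal A_0-\Pi\mathcal A_0\|^2\ge n-1+\sum_v\frac n{|R_v|}-(s+N_1+1)\ge(n-1)\Big(1+\sum_v\frac1{|R_v|}-\delta\Big).\tag{10}$$

*All blocks.* Give mode $v$ the space $\mathbb R^{K_v}\otimes\mathbb R^n$. Let $\mathcal A$ have a copy of $\mathcal A_0$ in each block $a\in\Lambda$, and zeros elsewhere. Then $\|\mathcal A-\mathcal B\|^2=|\Lambda|(n-1)$.

No two elements of $\Lambda$ differ in exactly one coordinate, so each nonzero mode-$v$ fiber is a multiple of some $\mathbf e_b\otimes g_y$. The projector onto the span of the selected mode-$v$ fibers is therefore block diagonal. Its blocks correspond to sets $R_{v,b}$ with $\sum_b|R_{v,b}|\le N_v$.

The tensor $\tilde{\mathcal A}$ lies in the tensor product of these spans. Its squared error is thus at least the sum, over $a\in\Lambda$, of the one-block errors for the sets $R_{v,a_v}$.

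If some $R_{v,b}$ is empty, a whole block is lost. The squared error is then at least $\sigma^2$, which suffices for large $\sigma$. Otherwise we average (10) over $\Lambda$. Each $a_v$ is uniform, and convexity gives
$$\frac1{K_v}\sum_b\frac1{|R_{v,b}|}\ge\frac{K_v}{N_v}.$$
This proves the lemma. ∎

To prove Theorem 7, let $S$ attain the maximum in (3), and set $n_v=1$ outside $S$. For $v\in S$, put
$$K_v=\prod_{u\in S\cap\partial v}k_{uv},\qquad N_v=\prod_{u\in S\cap\partial v}c_{u\to v}.$$
Label each edge $uv$ of $S$ by an element of $[k_{uv}]$, and let $a_v$ list the labels at $v$. Let $\Lambda$ be the set of all tuples $(a_v)_{v\in S}$ obtained in this way. Each $a_v$ is uniform and is determined by the lists of the neighbors, so Lemma 9 applies.

The resulting $\mathcal B$ is a rank-$\mathbf k$ network. Up to the scalar $\sigma$, its core at $v\in S$ maps the edge indices $a_v$ to $\mathbf e_{a_v}\otimes f$. The edges outside $S$ need only rank one.

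If $v\in S$ has a neighbor $u\notin S$, then $|\Omega_{u\to v}|=1$. By (2), the mode-$v$ fibers of any CUR decomposition therefore lie in the span of at most $N_v$ fibers of $\mathcal A$. Since $\sum_{v\in S}K_v/N_v=\Gamma(\theta)$, the theorem follows. ∎

### B.6 The Proof of Corollary 8

On a path with all $\theta_{u\to v}=\theta$, a subpath of $s$ vertices has value $2\theta+(s-2)\theta^2$. Hence $\Gamma=2\theta+(d-2)\theta^2$. This is at most $\epsilon$ exactly when
$$\frac1\theta\ge\frac{1+\sqrt{1+(d-2)\epsilon}}{\epsilon}.$$
Theorems 6 and 7 give the first two rows.

For the last row, let $c\ge\ell k/\epsilon+4k$, so that $\theta=k/(c-3k)\le1/(1+\ell/\epsilon)$. Attaching a new vertex to a vertex of degree $j\ge1$ in $S$ changes the value of $S$ by $\theta+\theta^{j+1}-\theta^j\ge0$. The maximum in (3) is therefore attained by the whole tree. It has fewer than $\ell$ inner vertices, so
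$$\Gamma\le\ell(\theta+\theta^3)\le\frac{\ell\theta}{1-\theta}\le\epsilon .$$

Conversely, apply Lemma 9 to the $\ell$ leaves, with $\Lambda=\{(b,\dots,b):b\in[k]\}$ and $N_v=c$. Then $\mathcal B$ is a sum of $k$ rank-one tensors, and hence a rank-$k$ network on any tree. The lower bound is $1+\ell k/c-\delta$, which exceeds $1+\epsilon$ when $c<\ell k/\epsilon$ and $\delta$ is small. ∎
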